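# On approximate factorization of low-rank auto-correlation matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove stability theorems for the low-rank factorization of auto-correlation matrix polynomials, with constants that depend neither on the signal length nor on the number of channels. Matrix polynomials are normalized and compared in the $L^1$ norm on the unit circle. If the spectral matrix is on average within $\varepsilon$ of a positive semidefinite matrix of rank at most one, then the polynomial is within $O(\varepsilon^{1/4}\sqrt{\log(3/\varepsilon)})$ of the auto-correlation of a signal of the same length. For rank $r$ we obtain the exponent $1/(2r+2)$, with a constant linear in $r$, and show that no exponent above $1/(r+1)$ is possible. In the rank-one case we also describe the approximate ambiguities. Two unit-energy signals have close auto-correlations if and only if both are close to outputs of causal all-pass filters driven by a single signal.

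**Keywords:** matrix polynomial, auto-correlation, low-rank factorization, stability, all-pass filter, volume sampling

## 1. Introduction

Let $\Gamma(z)$ be a complex $K\times K$ matrix polynomial of degree at most $2n$, where $n=N-1$, and let $1\le r<K$. We study approximations
$$\Gamma(z)\approx X(z)\widetilde X(z),\qquad \widetilde X(z)=z^nX(1/\bar z)^*,\tag{1}$$
where $X$ is a $K\times r$ matrix polynomial of degree at most $n$. For $r=1$, the coefficients of $X\widetilde X$ are the auto- and cross-correlations of $K$ signals of length $N$. These are the data in polarimetric phase retrieval [2] and in blind channel estimation [3].

The exact problem is well understood. Equality in (1) is possible if and only if the *spectral matrix* $z^{-n}\Gamma(z)$ is positive semidefinite of rank at most $r$ on the unit circle $\mathbb T$ [4]. For $r=1$, Usevich, Flamant, Clausel and Brie [1] found all solutions: they differ by reflections of the common roots of the entries of $X$ and by a global phase.

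Measured or partially coherent data satisfy these conditions only approximately, and $N$ is usually large. This raises two questions.

- If the spectral matrix is nearly of rank $r$, frequency by frequency, is $\Gamma$ near an exact product with the same length $N$?
- If two signals have nearly the same correlations, is a common factor responsible?

For fixed $N$ and $K$, compactness gives qualitative answers. We give answers that are uniform in both, and therefore remain informative at a fixed relative error for arbitrarily long signals.

Write $\|\cdot\|$ for the Frobenius norm, $m$ for the normalized Lebesgue measure on $\mathbb T$, and $\|F\|_p=(\int\|F\|^pdm)^{1/p}$. The norm $\|\Gamma\|_1$ dominates the norm of every coefficient of $\Gamma$. For $r=1$, $\|X\widetilde X\|_1=\|X\|_2^2$ is the energy of the signal. For $z\in\mathbb T$ put
$$e_r(z)=\min\{\|z^{-n}\Gamma(z)-W\|:\ W\succeq0,\ \operatorname{rank}W\le r\}.\tag{2}$$
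Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Let $0<\varepsilon\le1$. If $\|\Gamma\|_1=1$ and $\int e_r\,dm\le\varepsilon$, then there is a $K\times r$ matrix polynomial $X$ of degree at most $n$ such that*
$$\|\Gamma-X\widetilde X\|_1\le C\,r\,\varepsilon^{1/(2r+2)}\sqrt{\log(3/\varepsilon)}.$$

No coprimeness, root separation or spectral gap is assumed. For $K=2$ and a positive semidefinite spectral matrix, $2\int e_1dm$ is the unpolarized energy. Thus a nearly polarized mixture of pulses has nearly the correlations of a single pulse of the same duration.

The second result concerns $r=1$. Recall that finite Blaschke products are the transfer functions of stable causal rational all-pass filters.

**Theorem 2.** *Let $X,Y$ be $\mathbb C^K$-valued polynomials of degree at most $n$ with $\|X\|_2=\|Y\|_2=1$. Suppose that $\|X\widetilde X-Y\widetilde Y\|_1\le\varepsilon$, where $0<\varepsilon\le1$. Then there are finite Blaschke products $b_1,b_2$ and a $\mathbb C^K$-valued polynomial $R$ of degree at most $n$ such that*
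$$\|X-b_1R\|_2+\|Y-b_2R\|_2\le C\,\varepsilon^{1/8}\log^{1/4}(3/\varepsilon).$$

Conversely, if the left side is at most $\eta\le1$, then $\|X\widetilde X-Y\widetilde Y\|_1\le3\eta$, because $|b_i|=1$ on $\mathbb T$. In the exact case, the relations $X=b_1R$, $Y=b_2R$ restate the description in [1], with $R$ the minimum-phase solution.

*Related work.* The stability bounds of Walk and Hassibi [5] concern recovery of the signal, and they depend on its length and on the separation of its roots. Continuity estimates for the minimum-phase factor [6] need control of the logarithm of the determinant, which is unavailable here. The distance to matrix polynomials of lower rank has been studied since [7], largely through numerical optimization; see [8, 9] for recent accounts. We know of no earlier answer to either question that is uniform in $N$.

Several of our tools are borrowed. Removing the poles of a rational factor by all-pass multiplications is the method of the exact theory [4]. Lemma 3 is a known volume sampling identity [10, 11]. The formulas for the projector onto a holomorphic bundle are used in the work of Treil and Wick [13]. Lemma 8 adapts the stopping-time arguments of Carleson and Garnett [12, Ch. VIII]. The main new ingredient is Lemma 4, in which volume sampling decides which roots to reflect.

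*Caveat.* The results are existence theorems, and we make no claim about computational cost. We do not know the best exponents in Theorems 1 and 2. The exponent in Theorem 1 cannot exceed $1/(r+1)$ (Example 13). When the rank defect is measured on the whole disc, we obtain the exponent $1/2$ for every $r$ (Theorem 11), and this cannot be improved even for $r=1$ (Example 12). In Theorem 2, the signals $b_iR$ are causal but need not have finite length.

*Organization of the paper.* Section 2 collects the background. Section 3 shows that an almost holomorphic function of rank at most $r$ has almost analytic factors, and Section 4 constructs such a function. Theorems 1 and 2 are proved in Sections 5 and 6. The stopping-time argument is in the appendix.

## 2. Background: Hardy spaces and volume sampling

### 2.1. Notation and classical facts

Let $\mathbb D$ be the open unit disc, $da$ the area measure, and $\partial,\bar\partial$ the Wirtinger derivatives. "Smooth" means smooth in a neighborhood of $\overline{\mathbb D}$. We write $\|M\|_{\rm op}$ and $\|M\|_*$ for the operator and nuclear norms, $M^+$ for the pseudoinverse, and
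$$\tau_r(M)=\Big(\sum_{j>r}\sigma_j(M)^2\Big)^{1/2}$$
for the distance from $M$ to the matrices of rank at most $r$. The orthogonal projection of $L^2(\mathbb T)$ onto the negative frequencies is $P_-$, and its kernel is $H^2$. We use the following facts.

**(F1)** (Fejér–Riesz.) A matrix trigonometric polynomial that is positive definite on $\mathbb T$ equals $OO^*$ there, for a matrix polynomial $O$ invertible on $\overline{\mathbb D}$.

**(F2)** (Beurling–Lax.) A closed subspace of $H^2(\mathbb C^r)$ that has finite codimension and is invariant under multiplication by $z$ equals $\Theta H^2(\mathbb C^r)$, where $\Theta$ is rational and unitary on $\mathbb T$.

**(F3)** For every $C^\infty$ square matrix function $\omega$ on an open disc, there is an invertible $C^\infty$ matrix function $g$ on that disc with $\bar\partial g=-\omega g$. This combines the Koszul–Malgrange theorem [14] with the triviality of holomorphic vector bundles on a disc [15, §30].

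**(F4)** Let $f\ge0$ be continuous on $\mathbb T$. There are polynomials $p$ with $p(0)$ real such that $w=\operatorname{Re}p$ exceeds $f$ on $\mathbb T$ and is uniformly as close to $f$ as desired. They satisfy $\|w\|_2^2\le\|p\|_2^2\le2\|w\|_2^2$. Suppose also that $v\ge0$ is continuous on $\overline{\mathbb D}$, that $\log v$ is subharmonic, and that $v\le f^2$ on $\mathbb T$. Then $v\le w^2$ on $\overline{\mathbb D}$, since $\sqrt v$ is subharmonic.

Norms of holomorphic vector functions have subharmonic logarithm, and so do their products and positive powers.

### 2.2. Volume sampling

Let $f_1,\dots,f_k$ be vectors in a Hilbert space, and put $Vx=\sum x_jf_j$ for $x\in\mathbb C^k$. For $S\subset\{1,\dots,k\}$, let $P_S$ be the orthogonal projection onto the span of $(f_j)_{j\in S}$. Let $D_S$ be the Gram determinant of these vectors, with $D_\emptyset=1$.

**Lemma 3.** *Draw $S$ with probability proportional to $D_S$. Then, for every vector $g$ and every $x\in\mathbb C^k$,*
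$$\mathbb E\|P_Sg\|^2\le\|V^*g\|^2,\qquad \mathbb E\|(I-P_S)Vx\|^2\le\|x\|^2.$$

*Proof.* We may work in finite dimension. Summing principal minors gives $\sum_SD_S=\det(I+VV^*)$. Apply this to the family enlarged by $g$, and subtract:
$$\sum_SD_S\|(I-P_S)g\|^2=\det(I+VV^*+gg^*)-\det(I+VV^*).$$
The right side equals $\det(I+VV^*)\,g^*(I+VV^*)^{-1}g$. Hence $\mathbb E(I-P_S)=(I+VV^*)^{-1}$. Both claims follow, because $I-(I+VV^*)^{-1}\preceq VV^*$ and $V^*(I+VV^*)^{-1}V\preceq I$. ∎

## 3. Distributing poles between two factors

In this section $A$ has size $K\times r$ and $B$ has size $r\times K$. Define
$$q(A,B)=\inf_U\big(\|P_-(AU)\|_2^2+\|P_-(U^*B)\|_2^2\big),$$
where $U$ runs over the continuous unitary $r\times r$ functions on $\mathbb T$. The function $\sqrt q$ is 1-Lipschitz on $L^2\oplus L^2$. It is unchanged by the substitution $(A,B)\mapsto(AU,U^*B)$.

### 3.1. Key lemma and the meromorphic case

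Reflecting a root moves a pole from one factor to the other. The next lemma shows that the poles can be shared out at a cost controlled by the residues of the product alone. Their number and their mutual distances play no role.

**Lemma 4.** *Let $A,B$ be meromorphic in $\mathbb D$ and continuous up to $\mathbb T$. Suppose that they have finitely many poles, all simple, and no common pole. Then*
$$q(A,B)\le2\sum_{\zeta\in\mathbb D}\|\operatorname{Res}_\zeta(AB)\|_*.$$

*Proof.* Multiply $A$, and divide $B$, by the scalar Blaschke product whose zeros are the poles of $A$. We may thus assume that $A$ has no poles. The poles of $B$ remain simple.

At a pole $\zeta$, let $R_\zeta$ be the residue of $B$. Let $u_1,\dots,u_K$ be an orthonormal basis of right singular vectors of $A(\zeta)R_\zeta$. Then $R_\zeta=\sum_i(R_\zeta u_i)u_i^*$ and $\sum_i\|A(\zeta)R_\zeta u_i\|=\|A(\zeta)R_\zeta\|_*$. Listing these terms for all poles, we obtain points $\zeta_j$, columns $v_j$ and rows $\beta_j$ such that
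$$P_-B=\sum_jf_j\beta_j,\qquad f_j=\frac{v_j}{z-\zeta_j},\qquad\sum_j\|A(\zeta_j)v_j\|\,\|\beta_j\|=\sum_\zeta\|\operatorname{Res}_\zeta(AB)\|_*.\tag{3}$$

The $f_j$ are orthogonal to $H^2(\mathbb C^r)$. For a set $S$ of indices, the space
$$\mathcal M_S=H^2(\mathbb C^r)\oplus\operatorname{span}(f_j)_{j\in S}$$
is invariant under multiplication by $z$, because $zf_j=v_j+\zeta_jf_j$. Multiplication by a finite Blaschke product vanishing at all the $\zeta_j$ maps it onto a subspace as in (F2). Hence $\mathcal M_S=U_SH^2(\mathbb C^r)$ for a continuous unitary function $U_S$.

For a column $b$ of $B$ we have
$$\|P_-(U_S^*b)\|_2=\operatorname{dist}(b,\mathcal M_S)=\|(I-P_S)P_-b\|_2.$$
Here $P_-b=Vx$, where $x_j$ is the corresponding entry of $\beta_j$.

For a row $a$ of $A$, put $g=\bar za^*$, which is orthogonal to $H^2(\mathbb C^r)$. Then
$$\|P_-(aU_S)\|_2=\|(I-P_-)U_S^*g\|_2=\|P_Sg\|_2.$$
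Cauchy's formula gives $\langle f_j,g\rangle=a(\zeta_j)v_j$.

Apply Lemma 3 and sum over all rows and columns:
$$q(A,B)\le\sum_j\big(\|A(\zeta_j)v_j\|^2+\|\beta_j\|^2\big).$$
In (3) we are free to replace $(v_j,\beta_j)$ by $(t_jv_j,\beta_j/t_j)$ with $t_j>0$. Taking the infimum over the $t_j$ proves the lemma. ∎

### 3.2. The smooth case

**Lemma 5.** *If $A$ and $B$ are smooth, then*
$$q(A,B)\le\frac2\pi\int_{\mathbb D}\big(\|(\bar\partial A)B\|_*+\|A\,\bar\partial B\|_*\big)\,da.$$

*Proof.* The Cauchy–Pompeiu formula gives
$$A(z)=A_+(z)+\frac1\pi\int_{\mathbb D}\frac{\bar\partial A(\zeta)}{z-\zeta}\,da(\zeta),$$
where $A_+$ is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. For $\rho<1$, define $A^\rho$ by restricting the integral to $|\zeta|<\rho$. Then $A^\rho\to A$ uniformly on $\overline{\mathbb D}$ as $\rho\to1$.

Draw independent uniform points $\zeta_1,\dots,\zeta_k$ in $\{|\zeta|<\rho\}$, and put
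$$A_k(z)=A_+(z)+\frac{\rho^2}k\sum_{j=1}^k\frac{\bar\partial A(\zeta_j)}{z-\zeta_j}.$$
Define $B^\rho$ and $B_k$ in the same way, with an independent sample. By the law of large numbers, $\mathbb E\|A_k(z)-A^\rho(z)\|\to0$ for each $z$. These expectations are bounded uniformly in $z$ and $k$. On $\mathbb T$ the summands are bounded, so $\mathbb E\|A_k-A^\rho\|_2\to0$. The same statements hold for $B_k$.

Almost surely Lemma 4 applies to $(A_k,B_k)$. The expected sum of the nuclear norms of the residues is
$$\frac1\pi\int_{|\zeta|<\rho}\mathbb E\big(\|(\bar\partial A)B_k\|_*+\|A_k\bar\partial B\|_*\big)\,da.$$
Let $k\to\infty$ and then $\rho\to1$. Dominated convergence and the Lipschitz property of $\sqrt q$ give the result. ∎

**Proposition 6.** *Let $\Phi=A_0B_0$, where $A_0,B_0$ are smooth of sizes $K\times r$ and $r\times K$, and $r<K$. For every $\delta>0$ there are continuous $A,B$ on $\mathbb T$ such that*
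$$\|AB-\Phi\|\le\delta,\qquad\|A\|^2+\|B\|^2\le2\|AB\|_*+\delta\quad\text{on }\mathbb T,$$
$$\|P_-A\|_2^2+\|P_-B\|_2^2\le\sqrt r\int_{\mathbb D}\|\bar\partial\Phi\|\,da+\delta.$$

*Proof.* Rank-deficient $K\times r$ matrices have real codimension at least four. After adding an arbitrarily small generic constant to $A_0$, we may therefore assume that $A_0$ is injective on a disc containing $\overline{\mathbb D}$. This changes $\Phi$ arbitrarily little in $C^1$.

Apply (F3) to $\omega=A_0^+\bar\partial A_0$, and put $A=A_0g$, $B=g^{-1}B_0$. Then $\bar\partial A=(I-A_0A_0^+)(\bar\partial A_0)g$. Thus the two terms of
$$\bar\partial\Phi=(\bar\partial A)B+A\,\bar\partial B$$
have orthogonal ranges, and each has rank at most $r$. The sum of their nuclear norms is at most $\sqrt{2r}\,\|\bar\partial\Phi\|$.

Both terms are unchanged if $(A,B)$ is replaced by $(AO,O^{-1}B)$ with $O$ holomorphic and invertible. We use this freedom to balance the factors. On $\mathbb T$ put $T=(A^*A)^{1/2}$ and
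$$\Sigma=T^{-1}\Big((TBB^*T)^{1/2}+\frac\delta{2r}I\Big)T^{-1}.$$
Since $\|AB\|_*=\|TB\|_*$, we have
$$\operatorname{tr}(A\Sigma A^*)+\operatorname{tr}(B^*\Sigma^{-1}B)\le2\|AB\|_*+\delta/2.$$
Approximate $\Sigma$ uniformly by a positive definite trigonometric polynomial, and write the latter as $OO^*$ by (F1). If the approximation is close enough, the pair $(AO,O^{-1}B)$ satisfies the required pointwise bounds.

Finally, apply Lemma 5 to this pair, noting that $2\sqrt2/\pi<1$. Absorb a nearly optimal $U$ into the factors. This does not affect the pointwise bounds. ∎

## 4. Almost holomorphic approximants of rank $r$

Let $G$ be a $K\times K$ matrix polynomial of any degree, and let $r<K$. Let $w$ be a real harmonic polynomial such that
$$w>0\quad\text{and}\quad\tau_r(G(z))\le w(z)^2\quad\text{on }\overline{\mathbb D}.\tag{4}$$
Write $w=\operatorname{Re}p$ with $p(0)$ real, and put
$$\delta=\int w^2dm,\qquad\theta=\tfrac1{32},\qquad h=p^2/\theta,\qquad M=G/h.$$
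Then $M$ is holomorphic near $\overline{\mathbb D}$, $\tau_r(M)\le\theta$ on $\overline{\mathbb D}$, and $32\delta\le\|h\|_1\le64\delta$.

### 4.1. The graph projector

Let $E=\begin{bmatrix}I\\M\end{bmatrix}$ and $H=E^*E$. The orthogonal projector onto the graph of $M$ is $\Pi=EH^{-1}E^*$. We regard $F=(\Pi,\log|h|)$ as a map into a real Euclidean space, and define
$$\mathcal E=\|h\|_1+\int_{\mathbb D}|h|\,\|\nabla F\|^2\log\frac1{|z|}\,da.$$

**Lemma 7.** *We have $\|\partial\bar\partial F\|\le2\|\partial F\|^2$ and $\mathcal E\le Cr\delta\log(3+\|G\|_1/\delta)$.*

*Proof.* Differentiation gives
$$\partial\Pi=(I-\Pi)E'H^{-1}E^*,\qquad\bar\partial(H^{-1}E^*)=H^{-1}E'^*(I-\Pi).$$
With $\phi=\log\det H\ge0$, it follows that
$$\partial\bar\partial\Pi=\partial\Pi\,\bar\partial\Pi-\bar\partial\Pi\,\partial\Pi,\qquad\partial\bar\partial\phi=\|\partial\Pi\|^2.$$
Since $\log|h|$ is harmonic, this proves the first claim. It also shows that, for $\alpha>0$,
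$$\partial\bar\partial\big(|h|e^{\alpha\phi}\big)\ge\alpha|h|\,\|\partial\Pi\|^2,\qquad\partial\bar\partial|h|=|h|\,\big|\partial\log|h|\big|^2.$$
Green's formula $\int f\,dm-f(0)=\frac2\pi\int_{\mathbb D}\partial\bar\partial f\,\log\frac1{|z|}\,da$ therefore yields
$$\mathcal E\le C\|h\|_1+\frac C\alpha\int|h|e^{\alpha\phi}dm.$$

Take $\beta=1/\log(3+\|G\|_1/\|h\|_1)$ and $\alpha=\beta/(2r)$. Since $\tau_r(M)\le1$, we have $\phi\le2r\log(1+\|M\|)+1$. Jensen's inequality for the concave power $\beta$ gives
$$\int|h|e^{\alpha\phi}dm\le e^\alpha\|h\|_1\big(1+\|G\|_1/\|h\|_1\big)^\beta\le C\|h\|_1.$$
This proves the second claim. ∎

Lemma 7 controls the square of the gradient of $\Pi$, whereas Proposition 6 calls for its first power. The Cauchy–Schwarz inequality would introduce a factor depending on the degree. We avoid it by freezing $\Pi$ where it moves slowly.

**Lemma 8.** *There is a smooth Hermitian matrix function $\Pi_1$ such that $\|\Pi_1-\Pi\|\le3\theta$ on $\overline{\mathbb D}$ and*
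$$\int_{\mathbb D}|h|\,\|\nabla\Pi_1\|\,da\le C\mathcal E.$$

The proof is given in Appendix A.

### 4.2. The main analytic result

**Theorem 9.** *Assume (4) and let $\delta=\int w^2dm$. There are continuous functions $A,B$ on $\mathbb T$, of sizes $K\times r$ and $r\times K$, such that:*

1. $\int\|G-AB\|_{\rm op}\,dm\le C\delta$;
2. $\|AB\|\le3\|G\|+\delta$ *and* $\|A\|^2+\|B\|^2\le2\|AB\|_*+\delta$ *on* $\mathbb T$;
3. $\|P_-A\|_2^2+\|P_-B\|_2^2\le Cr^{3/2}\delta\log(3+\|G\|_1/\delta)$.

*Proof.* We construct a function $\Phi$ to which Proposition 6 applies.

*Step 1: imposing the rank.* Let $\Pi_2$ be the spectral projector of $\Pi_1$ for the eigenvalues above $1/2$. The eigenvalues of $\Pi_1$ lie within $3\theta$ of $\{0,1\}$. Hence $\Pi_2$ is smooth of rank $K$, and
$$\|\Pi_2-\Pi\|_{\rm op}\le6\theta,\qquad\|\nabla\Pi_2\|\le2\|\nabla\Pi_1\|.$$

Write $I_{2K}=[J_1,J_2]$ in blocks of $K$ columns. The singular values of $\Pi J_2$ are $\sigma_j(M)/\sqrt{1+\sigma_j(M)^2}$, so $\sigma_{r+1}(\Pi J_2)\le\theta$. Put $T=\Pi_2J_2+T_0$, where $T_0$ is constant and $\|T_0\|_{\rm op}\le\theta$. Then $\sigma_{r+1}(T)\le8\theta$. Complex matrices with $\sigma_r=\sigma_{r+1}$ have real codimension three, so a generic $T_0$ ensures $\sigma_r(T)>\sigma_{r+1}(T)$ throughout $\overline{\mathbb D}$.

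Choose an odd $C^\infty$ function $\chi$ that vanishes on $[-8\theta,8\theta]$ and satisfies $0\le\chi'\le1$ and $|\chi(s)-s|\le9\theta$. Define $\chi(T)$ by applying $\chi$ to the singular values. This operation is smooth and 1-Lipschitz in the Frobenius norm, as one sees by applying $\chi$ to the Hermitian matrix $\begin{bmatrix}0&T\\T^*&0\end{bmatrix}$.

The leading $r$ left singular vectors of $T$ span a smooth bundle. This bundle is trivial over the disc, so it has a smooth orthonormal frame $T_1$, and
$$\chi(T)=T_1\,\big(T_1^*\chi(T)\big).\tag{5}$$
Now put $Z=[\Pi_2J_1,\ \Pi_2\chi(T)]$. Its range lies in that of $\Pi_2$, and
$$\|Z-\Pi\|_{\rm op}\le6\theta+10\theta=\tfrac12,\qquad\|\nabla Z\|\le C\|\nabla\Pi_1\|.$$
In particular, $\|Zv\|\ge\frac12\|v\|$ for every $v$ in the graph of $M$.

*Step 2: an oblique projector.* By Step 1, $ZE$ is injective and has the same range as $Z$. Therefore the smooth function $\mathcal P=E(ZE)^+Z$ satisfies
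$$\mathcal PE=E,\qquad Z\mathcal P=Z.$$
The range of $\mathcal P$ lies in the graph, so $\|\mathcal P\|_{\rm op}\le2\|Z\|_{\rm op}\le3$. Since $E$ is holomorphic, the range of $\bar\partial\mathcal P$ also lies in the graph. From $Z\,\bar\partial\mathcal P=(\bar\partial Z)(I-\mathcal P)$ we obtain
$$\|\bar\partial\mathcal P\|\le8\|\bar\partial Z\|\le C\|\nabla\Pi_1\|.$$

*Step 3: the approximant.* Split $\mathcal P$ into $K\times K$ blocks. The second block row of $\mathcal PE=E$ reads $\mathcal P_{21}+\mathcal P_{22}M=M$. We can thus define
$$\Phi=\mathcal P_{22}G=G-h\mathcal P_{21}.$$
Since $\mathcal P_{22}=M(ZE)^+\Pi_2\chi(T)$, equation (5) writes $\Phi$ as a product of smooth $K\times r$ and $r\times K$ factors. The two expressions for $\Phi$ give
$$\|\Phi\|\le3\|G\|,\qquad\|G-\Phi\|_{\rm op}\le3|h|,\qquad\|\bar\partial\Phi\|\le C|h|\,\|\nabla\Pi_1\|.$$
Proposition 6 and Lemmas 7 and 8 complete the proof. ∎

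## 5. Existence of approximate factorizations

### 5.1. A two-sided estimate

**Definition 10.** Extend the function (2) to the open disc by $e_r(z)=\tau_r(\Gamma(z))$. Put
$$d_r(\Gamma)=\inf_X\|\Gamma-X\widetilde X\|_1,\qquad\delta_r(\Gamma)=\inf_w\int w^2dm.$$
Here $X$ is as in (1), and $w$ runs over the real harmonic polynomials with $w>0$ and $w^2\ge e_r$ on $\overline{\mathbb D}$.

The number $\delta_r$ depends only on pointwise distances, and $\delta_r(\Gamma)\le\sup_{\overline{\mathbb D}}e_r$. Let $L(\delta)=\delta\log(3+1/\delta)$, with $L(0)=0$. This function is continuous and increasing.

**Theorem 11.** *If $\|\Gamma\|_1=1$, then*
$$\delta_r(\Gamma)\le d_r(\Gamma)\le Cr\sqrt{L(\delta_r(\Gamma))}.$$

*Proof.* For any $X$, the function $v=\|\Gamma-X\widetilde X\|$ has subharmonic logarithm and dominates $e_r$ on $\overline{\mathbb D}$. The lower bound follows from (F4). Taking $X=0$ shows that $\delta_r(\Gamma)\le1$.

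For the upper bound, take an admissible $w$ with $\delta=\int w^2dm\le2$. Apply Theorem 9 to $G=\Gamma$. Part 2 gives $\|A\|_2^2+\|B\|_2^2\le C\sqrt r$.

We first show that the two factors are nearly conjugate reversals of each other. Put $\Delta=2r(\|\Gamma-AB\|_{\rm op}+e_r)$ on $\mathbb T$, so that $\int\Delta\,dm\le Cr\delta$. Fix $z\in\mathbb T$ and let $W$ attain the minimum in (2). The matrix $z^{-n}AB-W$ has rank at most $2r$, so its nuclear norm is at most $\Delta$. Since $\|W\|_*=\operatorname{tr}W$, part 2 yields
$$\|A-z^nB^*\|^2\le2\|AB\|_*-2\operatorname{Re}\operatorname{tr}(z^{-n}AB)+\delta\le4\Delta+\delta.$$
Also $\|\Gamma-AB\|\le e_r+\Delta$. After integration,
$$\|A-z^nB^*\|_2^2+\|\Gamma-AB\|_1\le Cr\delta.$$

Let $X$ be the part of $A$ with frequencies $0,\dots,n$. The part of $z^nB^*$ with frequencies above $n$ has norm $\|P_-B\|_2$. Hence part 3 gives
$$\|A-X\|_2\le\|P_-A\|_2+\|P_-B\|_2+\|A-z^nB^*\|_2\le Cr^{3/4}\sqrt{L(\delta)}.$$
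A bound of the same form holds for $\|B-\widetilde X\|_2=\|z^nB^*-X\|_2$. Consequently
$$\|\Gamma-X\widetilde X\|_1\le Cr\delta+\|A-X\|_2\|B\|_2+\|X\|_2\|B-\widetilde X\|_2\le Cr\sqrt{L(\delta)}.$$
Let $\delta$ decrease to $\delta_r(\Gamma)$. ∎

*Proof of Theorem 1.* Define $v\ge0$ on $\overline{\mathbb D}$ by
$$v^{2r+2}=\sum\sigma_{j_0}(\Gamma)^2\cdots\sigma_{j_r}(\Gamma)^2,$$
where the sum runs over ordered tuples of distinct indices. This sum is $(r+1)!$ times the sum of the squared moduli of the minors of order $r+1$. Hence $\log v$ is subharmonic.

Summing over one index at a time, with at most $r$ values excluded, shows that $v\ge\tau_r(\Gamma)$. Every tuple contains an index greater than $r$, so $v^{2r+2}\le(r+1)\|\Gamma\|^{2r}\tau_r(\Gamma)^2$. On $\mathbb T$ we have $\tau_r(\Gamma)\le e_r\le\|\Gamma\|$, and therefore
$$\max(v,e_r)\le2\|\Gamma\|^{r/(r+1)}e_r^{1/(r+1)}.$$
By (F4) and Hölder's inequality, $\delta_r(\Gamma)\le2\varepsilon^{1/(r+1)}$. Now apply Theorem 11. ∎

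### 5.2. Limits on the exponents

**Example 12** (the square root in Theorem 11 is necessary). Let $\rho>0$ be small, choose $k$ with $2^{-k}\le\rho^2$, and put $n=2k+1$. Let $\Gamma=z^nW$, where
$$W=\begin{bmatrix}1&\rho z^{k+1}&\rho z^{-k-1}\\\rho z^{-k-1}&2\rho^2&0\\\rho z^{k+1}&0&2\rho^2\end{bmatrix}.$$
This matrix is positive semidefinite on $\mathbb T$, and $1\le\|\Gamma\|_1\le2$.

The product of the first column and the first row of $W$ has rank one and is positive semidefinite on $\mathbb T$. Comparing $W$ with this product gives $e_1(z)\le3\rho^2$ for $\frac12\le|z|\le1$. For $|z|\le\frac12$ we have $e_1(z)\le\|\Gamma(z)\|\le2|z|^k\le2\rho^2$. Thus $\delta_1(\Gamma)\le3\rho^2$.

We claim that $d_1(\Gamma)\ge c\rho$ for a small absolute constant $c$, whenever $\rho\le c$. Suppose instead that $\|W-XX^*\|_1\le c\rho$ for some $X=(X_1,X_2,X_3)^\top$ of degree at most $n$. The set $\Omega=\{|X_1|<\frac12\}$ then has measure at most $\frac43c\rho$, and $\|X_2\|_2^2\le3c\rho$.

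Off $\Omega$, use the identity
$$\overline{X_1}\,(X_2-\rho z^{-k-1}X_1)=(X_2\overline{X_1}-W_{21})+W_{21}(1-|X_1|^2).$$
On $\Omega$, use the Cauchy–Schwarz inequality. Together they give $\|X_1-z^{k+1}X_2/\rho\|_1\le7c$. In the same way, $\|X_1-z^{-k-1}X_3/\rho\|_1\le7c$.

The first of these approximants has only frequencies above $k$, and the second has only frequencies at most $k$. By Kolmogorov's theorem, $P_-$ is bounded from $L^1$ to $L^{1/2}$. Applying it to both parts of $X_1$ gives $\int|X_1|^{1/2}dm\le C\sqrt c$. For small $c$ this contradicts the bound $|X_1|\ge\frac12$ off $\Omega$.

**Example 13** (the exponent in Theorem 1 must depend on $r$). Let $0<\rho<1$, and let $G$ be the $(r+1)\times(r+1)$ matrix with $\rho$ on the diagonal and $z$ on the superdiagonal. Let $A$ consist of the last $r$ columns of $G$. Let $B=[u,I_r]$, where $u_j=-(-\rho/z)^j$. A telescoping sum shows that $\|G-AB\|=\rho^{r+1}$ on $\mathbb T$.

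Put $n=r+1$ and define a polynomial $\Gamma$ of degree at most $2n$ by
$$z^{-n}\Gamma=\begin{bmatrix}AA^*&z^{-n}G\\z^nG^*&B^*B\end{bmatrix}\quad\text{on }\mathbb T.$$
Replacing $G$ by $AB$ gives a positive semidefinite matrix of rank $r$. Hence $e_r\le\sqrt2\,\rho^{r+1}$ on $\mathbb T$. On the other hand, $\Gamma(0)$ has $r+1$ singular values equal to $\rho$, so $d_r(\Gamma)\ge\rho$. As $\rho\to0$, the norm $\|\Gamma\|_1$ has a positive limit. No exponent above $1/(r+1)$ is therefore possible.

## 6. Describing the approximate ambiguities

The proof of Theorem 2 has two parts. We first find an approximate common vector factor of $X$ and $Y$, and then make the two scalar cofactors all-pass.

*Proof of Theorem 2.* Appending a zero entry if necessary, we may assume $K\ge2$. Let $Z=[X,Y,0,\dots,0]$ be of size $K\times K$, and put $D=\sigma_1(Z)\sigma_2(Z)$. This is the norm of the vector of $2\times2$ minors of $Z$. On $\mathbb T$,
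$$\|XX^*-YY^*\|^2=(\|X\|^2-\|Y\|^2)^2+2D^2.\tag{6}$$
Write $\eta=\varepsilon^{1/4}\sqrt{\log(3/\varepsilon)}$, which is bounded by an absolute constant.

*Step 1: a common factor.* By (F4), choose a polynomial $g$ with $\operatorname{Re}g>\|Z\|$ on $\mathbb T$ and $\|g\|_2\le3$. Put $G=gZ$, so that $\|G\|_1\le5$. On $\overline{\mathbb D}$ we have $\tau_1(G)\le|g|D^{1/2}$. The right side has subharmonic logarithm, and by (6) its integral over $\mathbb T$ is at most $3\sqrt\varepsilon$. Using (F4) again, and adding a constant to $w$, we obtain (4) with $r=1$ and $\delta=4\sqrt\varepsilon$.

Theorem 9 gives a column $A$ and a row $B$. By its third part, there are polynomials $A_1,B_1$ within $C\eta$ of $A,B$ in $L^2$. On $\mathbb T$ define
$$s=\|G-AB\|^{1/2}+\|A-A_1\|+\|B-B_1\|+\sqrt\delta.$$
Since $G-AB$ has rank at most three, the first part gives $\|s\|_2\le C\eta$. Since $\|G\|\le|g|^2$, the second part gives $\|A\|+\|B\|\le C(|g|+s)$. Therefore
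$$\|G-A_1B_1\|\le Cs(|g|+s).$$

Choose a polynomial $\psi$ with $\operatorname{Re}\psi>s$ on $\mathbb T$ and $\|\psi\|_2\le C\eta$. Put $g_1=g+\psi$. It has positive real part on $\overline{\mathbb D}$. On $\mathbb T$ we have $|g_1|\ge\|Z\|+s$ and $|g|+s\le|g_1|+2|\psi|$. Hence
$$\Big\|Z-\frac{A_1B_1}{g_1}\Big\|\le\frac{|\psi|\,\|Z\|+\|G-A_1B_1\|}{|g_1|}\le C|\psi|.$$
Let $R_0=A_1/g_1$, and let $p_1,p_2$ be the first two entries of $B_1$. We have shown that
$$\|X-p_1R_0\|_2+\|Y-p_2R_0\|_2\le C\eta.\tag{7}$$

*Step 2: all-pass cofactors.* By (6) and (7),
$$\int\|R_0\|^2\,\big||p_1|^2-|p_2|^2\big|\,dm\le C\eta.$$
By (F1), choose a polynomial $O$ without zeros in $\overline{\mathbb D}$ such that, on $\mathbb T$, $|O|^2$ exceeds $\max(|p_1|^2,|p_2|^2)$ by a sufficiently small positive amount. Put $R_1=OR_0$ and $f_i=p_i/O$. Then $|f_i|<1$ on $\overline{\mathbb D}$, and
$$\int\|R_1\|^2(1-|f_i|^2)\,dm\le C\eta.$$

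We now use a classical device from the approximation of bounded functions by Blaschke products. Choose a finite Blaschke product $J$ such that $J\overline{f_1}$ and $J\overline{f_2}$ extend holomorphically from $\mathbb T$ to $\mathbb D$. For $\lambda\in\mathbb T$ put
$$b_{i,\lambda}=\frac{f_i+\lambda J}{1+\lambda J\overline{f_i}}.$$
This rational function is unimodular on $\mathbb T$. By the maximum principle it has no pole in $\overline{\mathbb D}$, so it is a finite Blaschke product.

Its average over $\lambda$ is $f_i$. The average of $|b_{i,\lambda}-f_i|^2$ is therefore $1-|f_i|^2$ on $\mathbb T$. For each $i$, some choice $b_i=b_{i,\lambda}$ thus satisfies $\|(b_i-f_i)R_1\|_2\le C\sqrt\eta$. Combined with (7), this gives
$$\|X-b_1R_1\|_2+\|Y-b_2R_1\|_2\le C\sqrt\eta.$$

Finally, $R_1\in H^2$, and $\overline{b_1}X$ has no frequencies above $n$. The Taylor polynomial $R$ of $R_1$ of degree $n$ therefore satisfies
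$$\|R_1-R\|_2\le\|R_1-\overline{b_1}X\|_2\le C\sqrt\eta.$$
Replacing $R_1$ by $R$ proves the theorem. ∎

## Appendix A. Proof of Lemma 8

*Step 1: a large gradient carries energy.* We use the standard rescaling argument for harmonic maps. Suppose that $\|\partial\bar\partial F\|\le2\|\partial F\|^2$ on a closed disc $D(z_0,\rho)$. We claim that
$$\int_{D(z_0,\rho)}\|\partial F\|^2da\ge c\min\big(1,\rho^2\|\partial F(z_0)\|^2\big).\tag{8}$$
Assume $\partial F(z_0)\ne0$, and let $z_1$ maximize $(\rho-|z-z_0|)\|\partial F(z)\|$. Put $\Lambda=\|\partial F(z_1)\|$ and $d=(\rho-|z_1-z_0|)/2$. Then $2d\Lambda\ge\rho\|\partial F(z_0)\|$, and $\|\partial F\|\le2\Lambda$ on $D(z_1,d)$.

Let $t=\min(d,1/(32\Lambda))$. By the Cauchy–Pompeiu formula for $\partial F$, the number $\Lambda$ is at most the average of $\|\partial F\|$ over $D(z_1,t)$ plus $16t\Lambda^2$. This average is thus at least $\Lambda/2$. The integral in (8) is then at least $\pi t^2\Lambda^2/4$, which proves the claim.

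*Step 2: fast and slow boxes.* Use the conformal coordinates $z=e^{ix-y}$. The differential inequality of Lemma 7 still holds in them. The measure
$$d\mu=y\,|h|\,\|\nabla F\|^2dx\,dy$$
has total mass at most $\mathcal E$.

Fix a large integer $j_0$. To each dyadic interval $I\subset[0,2\pi]$ of length $\ell=2\pi2^{-j}$, $0\le j\le j_0$, attach the box $Q=I\times[\ell/2,\ell]$. These boxes form a finite binary tree. Write $\ell_Q=\ell$, let $z_Q$ be the center of $Q$, and define the weight $\omega(Q)=\ell_Q|h(z_Q)|$. Let $Q^*$ be the $\ell_Q/4$-neighborhood of $Q$. The sets $Q^*$ have bounded overlap.

Since $\operatorname{Re}p>0$, we have $|h'/h|\le4/(1-|z|^2)$. Thus $|h|$ varies by a bounded factor on each $Q^*$ and on the disc $\{y\ge\pi/2\}$.

Let $\kappa<\theta/2$ be a small absolute constant, to be fixed in Step 3. Call $Q$ *fast* if $\ell_Q\max_Q\|\nabla F\|\ge\kappa$, and *slow* otherwise. For a fast box, (8) gives $\omega(Q)\le C\kappa^{-2}\mu(Q^*)$. Hence
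$$\sum_{Q\text{ fast}}\omega(Q)\le C\kappa^{-2}\mathcal E.\tag{9}$$
On a slow box, $\|F-F(z_Q)\|\le\kappa$.

*Step 3: stopping regions.* Going down the tree, assign a *root* to each slow box $Q$. The box is its own root in any of the following cases:

- it is the top box;
- its parent is fast;
- its parent is slow with root $R$, and $\|F(z_Q)-F(z_R)\|>\theta$.

In the third case we call $Q$ a *successor* of $R$. If none of these cases occurs, $Q$ inherits the root of its parent.

Let $\Omega_R$ be the union of the boxes with root $R$. On this set, $\|F-F(z_R)\|\le2\theta$. It is obtained from the square $I_R\times(0,\ell_R]$ by removing squares $I\times(0,|I|]$ with disjoint bases. Its perimeter is therefore at most $6\ell_R$.

Put $\varphi=\|F-F(z_R)\|^2$. On $\Omega_R$ we have $y|\nabla\varphi|\le4\theta\kappa$, and Lemma 7 gives $\varphi_{xx}+\varphi_{yy}\le C\|\nabla F\|^2$. Green's identity, with outward normal $\nu$, reads
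$$\int_{\Omega_R}y(\varphi_{xx}+\varphi_{yy})\,dx\,dy=\int_{\partial\Omega_R}\big(y\,\partial_\nu\varphi-\varphi\,\partial_\nu y\big)\,ds.$$
The only upward-facing part of the boundary is the top side of $R$, where $\varphi\le\kappa^2$. The downward-facing part contains the top sides of all successors, where $\varphi\ge\theta^2/4$. Consequently
$$\frac{\theta^2}4\sum_{Q\text{ successor of }R}\ell_Q\le C\kappa\,\ell_R+C\int_{\Omega_R}y\|\nabla F\|^2dx\,dy.$$

One coordinate of $F$ is $\log|h|$. So $|h|$ is within a factor $e^{3\theta}$ of $|h(z_R)|$, both on $\Omega_R$ and at the centers of the successors. Fixing $\kappa$ small enough, we obtain
$$\sum_{Q\text{ successor of }R}\omega(Q)\le\tfrac12\omega(R)+C\mu(\Omega_R).$$
Every root that is not a successor is either the top box or a child of a fast box. By (9) and $|h(0)|\le\|h\|_1$, these roots have total weight at most $C\mathcal E$. Summing over the finitely many roots gives
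$$\sum_R\omega(R)\le C\mathcal E,\tag{10}$$
with a constant independent of $j_0$.

*Step 4: the approximant.* Put $\Pi_0=\Pi(z_R)$ on each $\Omega_R$, and $\Pi_0=\Pi$ elsewhere in a neighborhood of $\overline{\mathbb D}$. Then $\|\Pi_0-\Pi\|\le2\theta$. We estimate the total variation of $\Pi_0$ in $\mathbb D$ with the weight $|h|$. The map $(x,y)\mapsto z$ does not increase lengths, so we may use either system of coordinates. There are four contributions.

- The jumps along the boundaries $\partial\Omega_R$ contribute at most $C\sum_R\omega(R)$.
- A fast box contributes at most $C(\omega(Q)+\mu(Q))$, since $\|\nabla F\|\le\ell_Q^{-1}+\ell_Q\|\nabla F\|^2$.
- The central disc $\{y>2\pi\}$ contributes at most $C\mathcal E$, since $\|\nabla F\|\le1+\|\nabla F\|^2$ in the coordinate $z$.
- The remaining annulus $\{0<y<\pi2^{-j_0}\}$ contributes at most $\mathcal E$ if $j_0$ is large, since $\Pi$ is smooth.

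By (9) and (10), the total is at most $C\mathcal E$. Convolving $\Pi_0$ with a sufficiently concentrated nonnegative mollifier gives the required function $\Pi_1$. ∎
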